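\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{propn}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\m}[1]{\pi_{\mathit{#1}}}
\newcommand{\tu}{\mathbf{u}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\pa}{\mathit{par}}
\newcommand{\bitand}{\mathbin{\texttt{\&}}}
\newcommand{\bitor}{\mathbin{\texttt{?}}}
\newcommand{\agg}[1]{\#\mathrm{#1}}

\title{A Short Correctness Proof for Dynamic ASP Encodings\\ of Argumentation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abstract dialectical frameworks (ADFs) and GRAPPA are argumentation formalisms in which each statement carries its own acceptance condition. Brewka, Diller, Heissenberger, Linsbichler and Woltran translated both into Answer Set Programming (ASP) with predicates of bounded arity. We give a short, self-contained proof that their translations are correct, with exactly one answer set per interpretation. The proof covers the admissible, complete, preferred, grounded and stable semantics of all finite ADFs. It also covers the first three semantics for GRAPPA, under two conventions: the term $\p{sum}$ adds the active labels, and patterns have defined values that the programs compute with the same arithmetic, infinite values included. The reduct is analysed once for all encodings, and the checks on individual statements become inclusions between subsets of $\{0,1\}$.
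\end{abstract}

\tableofcontents

\section{Introduction}

In the argumentation frameworks of \citet{Dung95}, arguments interact only by attacking each other. Abstract dialectical frameworks, or ADFs \citep{BW10,BESWW13}, replace attacks by arbitrary propositional acceptance conditions. GRAPPA \citep{BW14} states such conditions in terms of the labels on incoming edges. The price is that reasoning becomes hard for classes up to the third level of the polynomial hierarchy \citep{SW15}.

\citet{BDHLW17,BDHLW19} showed that one call to a solver for Answer Set Programming (ASP) is nevertheless enough; see also the thesis of \citet{Diller19}. Their encodings are \emph{dynamic}: the rules depend on the instance, and a long rule body carries out an NP search, as proposed by \citet{BMW16}. The main result of \citet{BDHLW19}, stated there as Propositions~1--6, is that the answer sets of these programs represent exactly the intended interpretations. The admissible, preferred and stable cases are proved separately. Each proof constructs an answer set, checks the reduct module by module, establishes minimality, and then argues the converse. The other three proofs are sketched, and a characterization of the grounded interpretation is taken from \citet{SW15}.

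In this paper we prove all six propositions, for the same programs, from three short lemmas. The first removes the guess and the reduct, and leaves a positive program for each interpretation. The second computes the set of values that an acceptance condition takes on the completions of an interpretation. The third is the least fixpoint argument for the grounded semantics. The five ADF encodings then need no separate treatment of the two directions, and the only further minimality argument is a comparison of explicit sets for the preferred semantics.

More precisely, we treat the admissible, complete, preferred, grounded and stable semantics for all finite ADFs, and the first three for GRAPPA. In each case the correspondence turns out to be one-to-one. For GRAPPA we fix the meaning of the term $\p{sum}$ and require patterns to have defined values, computed with the same arithmetic as in the programs. These conventions are stated in Section~\ref{sec:bg}, and Section~\ref{sec:grappa} shows why they are needed.

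The tools we use are standard, and our contribution is the shorter argument. Lemma~\ref{lem:guess} is a special case of the splitting theorem of \citet{LT94}, which \citet{EGW10} used to verify encodings of Dung's frameworks; \citet{CFL20} develop modular verification in general. Saturation is due to \citet{EG95}. Our analysis of it selects one head atom per disjunctive rule, as in the split programs of \citet{SI94}, and resembles the analysis of \citet{EP06}. Viewing an interpretation as its set of completions is familiar from Boolean networks \citep{HKL24}. Lemma~\ref{lem:fix} is the characterization of \citet{SW15} in the language of fixpoints. We prove everything we need, so none of these results is assumed.

\section{Background}\label{sec:bg}

\paragraph{ADFs.}
An ADF $D=(S,\{\varphi_s\}_{s\in S})$ has a finite set $S$ of statements and, for each $s\in S$, a formula $\varphi_s$ built from statements, $\top$ and $\bot$ with $\wedge,\vee,\neg$. The statements in $\varphi_s$ form the set $\pa(s)$ of \emph{parents} of $s$. An \emph{interpretation} is a map $v\colon S\to\{0,1,\tu\}$, and it is \emph{2-valued} if it avoids $\tu$. We read truth values as nonempty sets:
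\[
[0]=\{0\},\qquad [1]=\{1\},\qquad [\tu]=\{0,1\}.
\]
The information order is then $x\le_i y$ iff $[x]\supseteq[y]$, extended pointwise to interpretations. The set $[v]_2$ of \emph{completions} of $v$ consists of the maps $w$ with $w(s)\in[v(s)]$ for all $s$. Let
\[
R_v(s):=\{w(\varphi_s)\mid w\in[v]_2\}.
\]
This set is nonempty, and the usual characteristic operator $\Gamma$ is given by $[\Gamma(v)(s)]=R_v(s)$. We call $v$
\begin{center}
\begin{tabular}{lll}
\emph{admissible} & if $v\le_i\Gamma(v)$, & that is, $R_v(s)\subseteq[v(s)]$ for all $s$;\\
\emph{complete} & if $v=\Gamma(v)$, & that is, $R_v(s)=[v(s)]$ for all $s$;\\
a \emph{candidate} & if $v\ge_i\Gamma(v)$, & that is, $R_v(s)\supseteq[v(s)]$ for all $s$.
\end{tabular}
\end{center}
The \emph{preferred} interpretations are the $\le_i$-maximal admissible ones, and the \emph{grounded} interpretation is the $\le_i$-least complete one.

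A 2-valued $v$ is a \emph{model} of $D$ if $v(s)=v(\varphi_s)$ for all $s$. The reduced ADF $D^v$ has the statements $E_v=\{s\mid v(s)=1\}$ and the conditions $\varphi^v_s$, obtained from $\varphi_s$ by writing $\bot$ for each statement outside $E_v$. A model $v$ is \emph{stable} if its restriction $v|_{E_v}$ is the grounded interpretation of $D^v$. We write $\p{adm}(D)$, $\p{com}(D)$, $\p{prf}(D)$, $\p{grd}(D)$ and $\p{stb}(D)$ for the respective sets of interpretations.

\begin{example}\label{ex:run}
Let $S=\{a,b\}$, $\varphi_a=a$ and $\varphi_b=\neg a$, and write $v$ as the word $v(a)v(b)$. The admissible interpretations are $\tu\tu$, $1\tu$, $0\tu$, $10$ and $01$. Of these, $\tu\tu$ is grounded, $10$ and $01$ are preferred, and $01$ is stable.\hfill$\diamond$
\end{example}

\paragraph{GRAPPA.}
A GRAPPA instance $G$ is a finite directed graph on a set $S$ of statements, with a label on each edge and a \emph{pattern} $\alpha(s)$ for each $s\in S$. Now $\pa(s)$ is the set of sources of edges into $s$. A pattern is a Boolean combination of comparisons $a_1t_1+\dots+a_nt_n\bowtie a$, where the $a_j$ and $a$ are integers, ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$, and the $t_j$ are \emph{terms}.

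Under a 2-valued $w$, the \emph{active} labels at $s$ are those on edges from parents $r$ with $w(r)=1$. They form a multiset. The terms $\#l$, $\p{min}$, $\p{max}$, $\p{sum}$ and $\p{count}$ denote the multiplicity of $l$ in this multiset, its minimum, its maximum, its sum and its number of distinct elements. The empty minimum and maximum are $\infty$ and $-\infty$. The same terms with a subscript $t$ refer to all edges into $s$, active or not. Writing $w(\varphi_s)$ for the truth value of $\alpha(s)$ at $s$ under $w$, we define $R_v$, $\Gamma$, $\p{adm}$, $\p{com}$ and $\p{prf}$ as for ADFs. Two conventions are in force.
\begin{itemize}
\item[(C1)] The term $\p{sum}$ adds the active labels, with multiplicity, as just stated.
\item[(C2)] Each pattern has a truth value under each 2-valued interpretation, as the definition of $\Gamma$ requires. Programs use the same arithmetic as patterns, also on $\pm\infty$.
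\end{itemize}

\paragraph{ASP.}
A program is a set of rules
\[
a_1\vee\dots\vee a_n\leftarrow b_1,\dots,b_k,\naf b_{k+1},\dots,\naf b_m.
\]
A rule is \emph{normal} if $n\le1$, a \emph{constraint} if $n=0$, and \emph{positive} if $k=m$. We identify a fact with its atom. A rule with variables stands for its ground instances. Built-in conditions, such as arithmetic equations, are evaluated during grounding: they are removed if true, and the instance is dropped otherwise.

For a set $I$ of ground atoms, the reduct $\pi^I$ arises by dropping the rules that contain $\naf b$ for some $b\in I$ and removing the remaining negated atoms. The set $I$ is an \emph{answer set}, $I\in\AS(\pi)$, if it is a $\subseteq$-minimal model of $\pi^I$ \citep{GL91}. A minimal model of a positive program contains only atoms that occur in heads, since any other atom could be removed. A positive program with one head atom per rule has a least model, obtained by applying the rules until nothing new is derived.

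\paragraph{Complexity.}
With bounded predicate arity, reasoning reaches the second level of the polynomial hierarchy for normal programs and the third for disjunctive ones \citep{EFFW07}. This motivates the encodings but plays no role in the proofs. All programs below have polynomial size and arity at most four, and only those for the preferred semantics use disjunction.

\section{ADF encodings}\label{sec:adf}

Fix an ADF $D$. We restate each program of \citet{BDHLW19} before proving it correct. We rename some variables, describe some sets of facts by the relation they list, and add clauses for $\top$ and $\bot$. The argument $D$ is omitted from the names of modules.

\begin{defn}
An interpretation $v$ \emph{corresponds} to a set $I$ of ground atoms, written $v\cong I$, if for all $s\in S$ and all $x$ we have $\p{asg}(s,x)\in I$ iff $x=v(s)$. For a set $\mathcal V$ of interpretations and a family $\mathcal I$ of sets of atoms, $\mathcal V\cong\mathcal I$ means that this relation is a bijection between $\mathcal V$ and $\mathcal I$.
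\end{defn}

The original definition asks only that each member of either side has a partner, so ours is stronger. Under either one, credulous and skeptical acceptance of $s$ become the same queries for the atom $\p{asg}(s,1)$.

Every encoding contains the facts $\m{arg}:=\{\p{arg}(s)\mid s\in S\}$ and one of two guessing modules:
\begin{align*}
\m{guess}&:=\{\p{asg}(A,x)\leftarrow\p{arg}(A),\naf\p{asg}(A,y),\naf\p{asg}(A,z)\mid\{x,y,z\}=\{0,1,\tu\}\},\\
\m{guess}'&:=\{\p{asg}(A,x)\leftarrow\p{arg}(A),\naf\p{asg}(A,y)\mid\{x,y\}=\{0,1\}\}.
\end{align*}
Default negation occurs only there and in constraints, so one lemma deals with it for all encodings. Put $B_v:=\m{arg}\cup\{\p{asg}(s,v(s))\mid s\in S\}$.

\begin{lemma}\label{lem:guess}
Let $\pi=\m{arg}\cup\m{guess}\cup P\cup C$, where $C$ is a set of constraints and $P$ is a positive program with neither $\p{arg}$ nor $\p{asg}$ in a head. The answer sets of $\pi$ are the minimal models of the programs $P\cup B_v$ that satisfy $C$, where $v$ ranges over all interpretations. Each minimal model of $P\cup B_v$ corresponds to $v$. The same holds for $\m{guess}'$ and 2-valued $v$.
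\end{lemma}

\begin{proof}
The only $\p{asg}$-atoms in heads of $P\cup B_v$ are those of $B_v$, so its minimal models correspond to $v$. If $I$ satisfies $C$, then all subsets of $I$ satisfy $C^I$; otherwise $I$ violates $C^I$. Thus $C$ only discards answer sets, and we may take $C=\emptyset$. We may also instantiate $A$ by statements only, since no other $\p{arg}$-atom occurs in a head.

An answer set satisfies the guessing module, so it contains an atom $\p{asg}(s,x)$ for each $s$. If it contained two, the reduct would have no rule with head $\p{asg}(s,\cdot)$, which is impossible. So it corresponds to some $v$ in the stated range. Finally, for any $I$ with $v\cong I$, the reduct of the guessing module is $\{\p{asg}(s,v(s))\leftarrow\p{arg}(s)\mid s\in S\}$. Hence $\pi^I$ and $P\cup B_v$ have the same models.
\end{proof}

Except for the preferred semantics, $P\cup B_v$ will have a least model. It then suffices to show that this model satisfies $C$ exactly for the intended $v$.

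\subsection{Encoding for the admissible semantics}

Formulas are evaluated inside rule bodies. For a formula $\phi$, the set $\Omega(\phi)$ uses a variable $V_\psi$ for each subformula $\psi$. It contains one equation for each $\psi$ that is not a statement, where $\bitand$ and $\bitor$ are bitwise conjunction and disjunction:
\[
V_{\psi\wedge\chi}=V_\psi\bitand V_\chi,\qquad
V_{\psi\vee\chi}=V_\psi\bitor V_\chi,\qquad
V_{\neg\psi}=1-V_\psi,\qquad V_\top=1,\qquad V_\bot=0.
\]
The encoding is given by
\begin{align*}
\m{lt}&:=\{\p{lt}(y,b)\mid y\in\{0,1,\tu\},\ b\in[y]\},\\
\omega_s&:=\{\p{asg}(t,Y_t),\p{lt}(Y_t,V_t)\mid t\in\pa(s)\}\cup\Omega(\varphi_s),\\
\m{sat}&:=\{\p{sat}(s)\leftarrow\omega_s,V_{\varphi_s}=1.\quad\p{inv}(s)\leftarrow\omega_s,V_{\varphi_s}=0.\mid s\in S\},\\
\m{adm}(D)&:=\m{arg}\cup\m{guess}\cup\m{lt}\cup\m{sat}\cup{}\\
&\qquad\{\leftarrow\p{arg}(A),\p{asg}(A,1),\p{inv}(A).\quad\leftarrow\p{arg}(A),\p{asg}(A,0),\p{sat}(A).\}.
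\end{align*}

\begin{lemma}\label{lem:eval}
\textup{(a)} Let $w$ be 2-valued and set $V_t=w(t)$ for the statements $t$ in $\phi$. Then $\Omega(\phi)$ has exactly one solution in its other variables, and it gives $V_\phi=w(\phi)$.

\textup{(b)} The least model of $\m{lt}\cup\m{sat}\cup B_v$ is
\[
I_v:=B_v\cup\m{lt}\cup\{\p{sat}(s)\mid1\in R_v(s)\}\cup\{\p{inv}(s)\mid0\in R_v(s)\}.
\]
\end{lemma}

\begin{proof}
Each equation determines its left side from the immediate subformulas by the appropriate truth table, so (a) follows by induction. In $\omega_s$, the $\p{asg}$-atoms force $Y_t=v(t)$, and the $\p{lt}$-atoms let each $V_t$ range independently over $[v(t)]$. By (a), $V_{\varphi_s}$ therefore ranges over $R_v(s)$. This gives (b).
\end{proof}

\begin{propn}\label{prop:adm}
$\p{adm}(D)\cong\AS(\m{adm}(D))$ for every ADF $D$.
\end{propn}

\begin{proof}
By Lemmas~\ref{lem:guess} and~\ref{lem:eval}, the answer sets are the sets $I_v$ that satisfy the two constraints. These forbid $0\in R_v(s)$ when $v(s)=1$, and $1\in R_v(s)$ when $v(s)=0$. That is, they say $R_v(s)\subseteq[v(s)]$ for all $s$.
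\end{proof}

\subsection{Encoding for the complete semantics}

This encoding also constrains the undecided statements:
\begin{align*}
C_{\tu}&:=\{\leftarrow\p{arg}(A),\p{asg}(A,\tu),\naf\p{inv}(A).\quad\leftarrow\p{arg}(A),\p{asg}(A,\tu),\naf\p{sat}(A).\},\\
\m{com}(D)&:=\m{adm}(D)\cup C_{\tu}.
\end{align*}

\begin{propn}\label{prop:com}
$\p{com}(D)\cong\AS(\m{com}(D))$ for every ADF $D$.
\end{propn}

\begin{proof}
In $I_v$, the constraints $C_{\tu}$ say that $R_v(s)=[v(s)]$ whenever $v(s)=\tu$. For the other $s$, the inclusion $R_v(s)\subseteq[v(s)]$ is already an equality, as $R_v(s)$ is nonempty and $[v(s)]$ is a singleton.
\end{proof}

\subsection{Saturation encoding for the preferred semantics}

Here the program makes a second guess above the first. Let $S=\{s_1,\dots,s_k\}$, and let $\m{sat2}$ be $\m{sat}$ with $\p{asg},\p{sat},\p{inv}$ renamed to $\p{asg2},\p{sat2},\p{inv2}$. The remaining modules are
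\begin{align*}
\m{guess2}:=\{&\p{asg2}(A,0)\leftarrow\p{asg}(A,0).\quad\p{asg2}(A,1)\leftarrow\p{asg}(A,1).\\
&\p{asg2}(A,0)\vee\p{asg2}(A,1)\vee\p{asg2}(A,\tu)\leftarrow\p{asg}(A,\tu).\},\\
\m{check}:=\{&\p{saturate}\leftarrow\p{asg}(s_1,X_1),\p{asg2}(s_1,X_1),\dots,\p{asg}(s_k,X_k),\p{asg2}(s_k,X_k).\\
&\p{saturate}\leftarrow\p{asg2}(A,1),\p{inv2}(A).\quad\p{saturate}\leftarrow\p{asg2}(A,0),\p{sat2}(A).\},\\
\m{saturate}:=\{&\p{asg2}(A,x)\leftarrow\p{asg}(A,\tu),\p{saturate}.\mid x\in\{0,1,\tu\}\}\cup{}\\
\{&\p{sat2}(A)\leftarrow\p{arg}(A),\p{saturate}.\quad\p{inv2}(A)\leftarrow\p{arg}(A),\p{saturate}.\},
\end{align*}
and the encoding is
\[
\m{prf}(D):=\m{adm}(D)\cup\m{guess2}\cup\m{sat2}\cup\m{check}\cup\m{saturate}\cup\{\leftarrow\naf\p{saturate}.\}.
\]

\begin{propn}\label{prop:prf}
$\p{prf}(D)\cong\AS(\m{prf}(D))$ for every ADF $D$.
\end{propn}

\begin{proof}
Fix $v$. By a model we mean a model of the positive program $P\cup B_v$ from Lemma~\ref{lem:guess}; every model includes $I_v$. For interpretations $y\ge_i v$ put
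\begin{align*}
J_y&:=I_v\cup\{\p{asg2}(s,y(s))\mid s\in S\}\cup\{\p{sat2}(s)\mid1\in R_y(s)\}\cup\{\p{inv2}(s)\mid0\in R_y(s)\},\\
T&:=I_v\cup\{\p{asg2}(s,x)\mid s\in S,\ x\ge_i v(s)\}\cup\{\p{sat2}(s),\p{inv2}(s)\mid s\in S\}\cup\{\p{saturate}\}.
\end{align*}
Lemma~\ref{lem:eval}(b) applies to $\m{sat2}$ after renaming, and we observe the following.
\begin{itemize}
\item[(i)] $T$ is a model, since it contains all head atoms of the rules whose bodies it satisfies. By $\m{guess2}$ and $\m{saturate}$, every model containing $\p{saturate}$ includes $T$.
\item[(ii)] Every model includes some $J_y$. Indeed, $\m{guess2}$ lets us pick in it one atom $\p{asg2}(s,y(s))$ with $y(s)\ge_i v(s)$ for each $s$, and $\m{sat2}$ supplies the rest of $J_y$.
\item[(iii)] $J_y\subsetneq T$, and $J_y$ satisfies all rules outside $\m{check}$. A body of $\m{check}$ holds in $J_y$ iff $y=v$ (first rule) or $y$ is not admissible (other two rules, as in Proposition~\ref{prop:adm}).
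\end{itemize}
By (i), the only possible minimal model containing $\p{saturate}$ is $T$. If some $y>_i v$ is admissible, then $J_y$ is a smaller model by (iii). If none is, then every model contains $\p{saturate}$ by (ii) and (iii), and so $T$ is the least model by (i). Finally, $T$ satisfies the constraints of $\m{adm}(D)$ iff $v$ is admissible. So $v$ has one answer set if it is preferred, and none otherwise.
\end{proof}

\begin{example}
In Example~\ref{ex:run}, the admissible guess $v=1\tu$ is rejected because $J_{10}$ is a model strictly below $T$. For $v=10$ the only second guess is $v$ itself, so $T$ is an answer set.\hfill$\diamond$
\end{example}

\subsection{Encoding for the grounded semantics}

The last two ADF encodings rest on the following fact.

\begin{lemma}\label{lem:fix}
In every ADF, $v$ is the grounded interpretation iff $v$ is a candidate and there is no candidate $y<_i v$.
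\end{lemma}

\begin{proof}
The operator $\Gamma$ is monotone, since a more informative interpretation has fewer completions. Its iterates from the constant interpretation $\tu$ therefore increase to a fixpoint $g$. If $y$ is a candidate and $z\le_i y$, then $\Gamma(z)\le_i\Gamma(y)\le_i y$. Hence $g\le_i y$ by induction, and $g$ is the least candidate. As complete interpretations are candidates, $g$ is also the grounded interpretation.
\end{proof}

The program tests the first condition with constraints and the second with one long rule. It uses
\begin{align*}
\m{ca}&:=C_{\tu}\cup\{\leftarrow\p{arg}(A),\p{asg}(A,1),\naf\p{sat}(A).\quad\leftarrow\p{arg}(A),\p{asg}(A,0),\naf\p{inv}(A).\},\\
\m{lne}&:=\{\p{lne}(1,\tu,0),\p{lne}(1,\tu,1)\}\cup\{\p{lne}(0,x,x)\mid x\in\{0,1,\tu\}\},\\
\m{prop}&:=\{\p{prop}(0,0,0),\p{prop}(1,1,1),\p{prop}(\tu,0,1)\}.
\end{align*}
Let $\Omega^U$ be the copy of $\Omega$ with the letter $U$ in place of $V$; different letters give disjoint sets of variables. With $\delta:=\bigvee_{s\in S}s$, put
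\begin{align*}
\lambda&:=\{\p{asg}(s,X_s),\p{lne}(H_s,Y_s,X_s)\mid s\in S\}\cup\Omega^H(\delta)\cup\{H_\delta=1\},\\
\kappa_s&:=\bigcup_{j=1,2}\Bigl(\{\p{lt}(Y_t,V^{s,j}_t)\mid t\in\pa(s)\}\cup\Omega^{V^{s,j}}(\varphi_s)\Bigr)\cup\{\p{prop}(Y_s,V^{s,1}_{\varphi_s},V^{s,2}_{\varphi_s})\},\\
\m{grd}(D)&:=\m{arg}\cup\m{guess}\cup\m{lt}\cup\m{sat}\cup\m{ca}\cup\m{lne}\cup\m{prop}\cup
\Bigl\{\p{cm}\leftarrow\lambda\cup\bigcup_{s\in S}\kappa_s.\quad\leftarrow\p{cm}.\Bigr\}.
\end{align*}

\begin{propn}\label{prop:grd}
$\p{grd}(D)\cong\AS(\m{grd}(D))$ for every ADF $D$.
\end{propn}

\begin{proof}
The least model for $v$ in Lemma~\ref{lem:guess} consists of $I_v$, the new facts, and possibly $\p{cm}$. It satisfies $\m{ca}$ iff $[v(s)]\subseteq R_v(s)$ for all $s$, that is, iff $v$ is a candidate.

In $\lambda$ we have $X_s=v(s)$, the $Y_s$ describe an arbitrary $y\le_i v$, and $H_s=1$ marks the statements where $y$ and $v$ differ. So $H_\delta=1$ says $y<_i v$. Once $y$ is fixed, the blocks $\kappa_s$ share no further variables and can be satisfied independently. In $\kappa_s$, the variables $V^{s,1}_{\varphi_s}$ and $V^{s,2}_{\varphi_s}$ range independently over $R_y(s)$, as in Lemma~\ref{lem:eval}. The $\p{prop}$-atom asks them to be the least and the greatest element of $[y(s)]$, which is possible iff $[y(s)]\subseteq R_y(s)$. Thus $\p{cm}$ is derived iff there is a candidate $y<_i v$, and Lemma~\ref{lem:fix} concludes the proof.
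\end{proof}

\subsection{Encoding for the stable semantics}

The stable encoding guesses a model $v$ and runs the preceding search in $D^v$. Below, $x,a,b$ range over $\{0,1\}$ and $y$ over $\{0,1,\tu\}$:
\begin{align*}
\m{model}&:=\bigl\{\leftarrow\{\p{asg}(t,V_t)\mid t\in\pa(s)\cup\{s\}\}\cup\Omega(\varphi_s)\cup\{V_s\ne V_{\varphi_s}\}.\bigm|s\in S\bigr\},\\
\m{lt}'&:=\{\p{lt2}(x,y,x\cdot b)\mid b\in[y]\},\\
\m{lne}'&:=\{\p{lne}(1,\tu,1),\p{lne}(0,\tu,0)\}\cup\{\p{lne}(0,y,y)\mid y\in\{0,1,\tu\}\},\\
\m{prop}'&:=\{\p{prop2}(1,y,a,b)\mid\{a,b\}=[y]\}\cup\{\p{prop2}(0,y,a,b)\mid\{a,b\}\ne[y]\}.
\end{align*}
The block $\kappa'_s$ is obtained from $\kappa_s$ by replacing each $\p{lt}(Y_t,V^{s,j}_t)$ with $\p{lt2}(X_t,Y_t,V^{s,j}_t)$, and the $\p{prop}$-atom with
\[
\p{prop2}(Q_s,Y_s,V^{s,1}_{\varphi_s},V^{s,2}_{\varphi_s}),\quad K_s=1-X_s,\quad O_s=Q_s\bitor K_s,\quad O_s=1.
\]
The encoding is
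\[
\m{stb}(D):=\m{arg}\cup\m{guess}'\cup\m{model}\cup\m{lt}'\cup\m{lne}'\cup\m{prop}'\cup
\Bigl\{\p{cm}\leftarrow\lambda\cup\bigcup_{s\in S}\kappa'_s.\quad\leftarrow\p{cm}.\Bigr\}.
\]

\begin{propn}\label{prop:stb}
$\p{stb}(D)\cong\AS(\m{stb}(D))$ for every ADF $D$.
\end{propn}

\begin{proof}
For 2-valued $v$, the least model in Lemma~\ref{lem:guess} consists of $B_v$, the facts, and possibly $\p{cm}$. By Lemma~\ref{lem:eval}(a), it satisfies $\m{model}$ iff $v$ is a model of $D$. Assume this, and put $\bar v:=v|_{E_v}$. The only completion of $\bar v$ is $\bar v$ itself, and $\bar v(\varphi^v_s)=v(\varphi_s)=1$ for $s\in E_v$. So $\bar v$ is a candidate of $D^v$. By Lemma~\ref{lem:fix}, it remains to show that $\p{cm}$ is derived iff $D^v$ has a candidate $y<_i\bar v$.

With $\m{lne}'$, only differences inside $E_v$ are marked. So in $\lambda$ the values $(Y_s)_{s\in E_v}$ range over the interpretations $y<_i\bar v$ of $D^v$. Fix a solution of $\lambda$; the blocks are again independent. The $\p{lt2}$-atoms let $V^{s,j}_t$ range over $[y(t)]$ for $t\in E_v$ and force it to be $0$ otherwise. Hence each copy of $\Omega(\varphi_s)$ evaluates $\varphi^v_s$ at an arbitrary completion of $y$. The last three equations of $\kappa'_s$ say that $Q_s=1$ or $s\notin E_v$. For $s\notin E_v$ the block is therefore satisfiable, since $\m{prop}'$ has a fact for every triple of last arguments. For $s\in E_v$ it is satisfiable iff $[y(s)]\subseteq R_y(s)$, with $R_y$ taken in $D^v$. So all blocks are satisfiable iff $y$ is a candidate of $D^v$.
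\end{proof}

\begin{example}
In Example~\ref{ex:run}, the model $10$ is rejected because $y(a)=\tu$ is a candidate of its reduced ADF. For the model $01$ the only choice is $y(b)=\tu$. This is not a candidate, since $R_y(b)=\{1\}$, so $01$ yields an answer set.\hfill$\diamond$
\end{example}

\section{GRAPPA encodings}\label{sec:grappa}

For a GRAPPA instance $G$, the programs $\m{adm}(G)$, $\m{com}(G)$ and $\m{prf}(G)$ are those of Section~\ref{sec:adf}, with $\Omega(\varphi_s)$ replaced by a set $\Omega_s(\alpha(s))$ and $V_{\varphi_s}$ by $V_{\alpha(s)}$. (We read the module $\pi_0(G)$ of \citet{BDHLW19} as $\m{arg}\cup\m{lt}$, in agreement with their example.) The set $\Omega_s$ treats Boolean connectives as $\Omega$ does. For a comparison $\phi=(\tau\bowtie a)$, and for $\tau$ and its partial sums, it contains
\[
V_\phi=\agg{sum}\{1:V_\tau\bowtie a\},\qquad V_{ct+\chi}=c*V_t+V_\chi,\qquad V_{ct}=c*V_t,
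\]
where $c$ is a coefficient and $t$ a term. For each term $t$ it contains an equation $V_t=e_t$. If $t$ refers to all incoming edges, $e_t$ is its value, which is a constant. Otherwise, with $l_r$ the label of the edge $(r,s)$, it is the following aggregate:
\begin{center}
\begin{tabular}{lll}
$t$ & aggregate & one element for each\\\hline
$\#l$ & $\agg{sum}\{\dots;\ V_r,r\ ;\dots\}$ & $r\in\pa(s)$ with $l_r=l$\\
$\p{sum}$ & $\agg{sum}\{\dots;\ l_r,r:V_r=1\ ;\dots\}$ & $r\in\pa(s)$\\
$\p{count}$ & $\agg{count}\{\dots;\ l_r:V_r=1\ ;\dots\}$ & $r\in\pa(s)$\\
$\p{min}$ & $\agg{min}\{\dots;\ l_r:V_r=1\ ;\dots\}$ & $r\in\pa(s)$\\
$\p{max}$ & $\agg{max}\{\dots;\ l_r:V_r=1\ ;\dots\}$ & $r\in\pa(s)$
\end{tabular}
\end{center}
A sum or count without elements is written as $0$. An aggregate acts on the \emph{set} of tuples whose conditions hold, and a sum adds their first components. These aggregates mention no predicates, so they are built-in conditions in the sense of Section~\ref{sec:bg}.

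\begin{propn}\label{prop:grappa}
Under conventions \textup{(C1)} and \textup{(C2)}, $\sigma(G)\cong\AS(\pi_\sigma(G))$ for every GRAPPA instance $G$ and each $\sigma\in\{\p{adm},\p{com},\p{prf}\}$.
\end{propn}

\begin{proof}
Lemma~\ref{lem:eval}(b) and Propositions~\ref{prop:adm}--\ref{prop:prf} use $\Omega$ only through Lemma~\ref{lem:eval}(a), so it suffices to prove that statement for $\Omega_s$. Set $V_r=w(r)$ for the parents $r$ of $s$. Each $e_t$ then equals the value of $t$ under $w$. In the two sums, the component $r$ keeps different parents apart, so multiplicities are respected. In the other three aggregates, the tuples are exactly the distinct active labels. By (C2), the linear equations give each $V_\tau$ the value of $\tau$. The aggregate $\agg{sum}\{1:V_\tau\bowtie a\}$ is $1$ if the comparison holds and $0$ otherwise. Induction over the Boolean connectives finishes the proof as before.
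\end{proof}

Neither convention can simply be dropped. Concerning (C1), \citet{BDHLW19} print the value of $\p{sum}$ as $\sum_l m(l)$, where $m(l)$ is the multiplicity of $l$, whereas their program computes $\sum_l l\cdot m(l)$. A single active edge labelled $2$ and the pattern $\p{sum}=2$ separate the two. We regard the former as a misprint, since the term is defined only for numerical labels. If it is meant literally, the weight $l_r$ in the row for $\p{sum}$ must be changed to $1$, and our proof then applies unchanged.

Concerning (C2), take one statement with no parents and the true pattern $2\cdot\p{min}>0$. A grounder that drops rule instances with arithmetic on $\infty$ derives neither $\p{sat}$ nor $\p{inv}$, and so accepts the inadmissible value $0$. For such a grounder, Proposition~\ref{prop:grappa} covers the instances in which no minimum or maximum is ever taken over an empty multiset.

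\section{Discussion}

We have proved all five ADF encodings of \citet{BDHLW19} correct, and their three GRAPPA encodings under (C1) and (C2). After Lemma~\ref{lem:guess}, each encoding is a positive program followed by constraints. The checks on a single statement compare $R_v(s)$ with $[v(s)]$: one inclusion gives admissibility, equality gives completeness, and the reverse inclusion gives the candidates behind the grounded and stable semantics.

Our results concern the programs as mathematical objects. They do not verify the system YADF that generates the ADF encodings, or the rule decomposition applied before solving. They do show how little a variant has to preserve. Any set of built-in conditions that satisfies Lemma~\ref{lem:eval}(a) can replace $\Omega$ with no change to the proofs, which may help in designing rule bodies that are easier to ground.

\begin{thebibliography}{99}

\bibitem[Bichler et~al.(2016)]{BMW16}
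M.~Bichler, M.~Morak and S.~Woltran. 2016.
The power of non-ground rules in answer set programming.
\emph{Theory and Practice of Logic Programming} 16. arXiv:1608.01856.

\bibitem[Brewka et~al.(2017)]{BDHLW17}
G.~Brewka, M.~Diller, G.~Heissenberger, T.~Linsbichler and S.~Woltran. 2017.
Solving advanced argumentation problems with answer-set programming.
In \emph{Proc.\ AAAI 2017}.

\bibitem[Brewka et~al.(2019)]{BDHLW19}
G.~Brewka, M.~Diller, G.~Heissenberger, T.~Linsbichler and S.~Woltran. 2019.
Solving advanced argumentation problems with answer set programming.
arXiv:1912.02734.

\bibitem[Brewka et~al.(2013)]{BESWW13}
G.~Brewka, S.~Ellmauthaler, H.~Strass, J.~P.~Wallner and S.~Woltran. 2013.
Abstract dialectical frameworks revisited.
In \emph{Proc.\ IJCAI 2013}.

\bibitem[Brewka and Woltran(2010)]{BW10}
G.~Brewka and S.~Woltran. 2010.
Abstract dialectical frameworks.
In \emph{Proc.\ KR 2010}.

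\bibitem[Brewka and Woltran(2014)]{BW14}
G.~Brewka and S.~Woltran. 2014.
GRAPPA: A semantical framework for graph-based argument processing.
In \emph{Proc.\ ECAI 2014}.

\bibitem[Cabalar et~al.(2020)]{CFL20}
P.~Cabalar, J.~Fandinno and Y.~Lierler. 2020.
Modular answer set programming as a formal specification language.
arXiv:2008.02015.

\bibitem[Diller(2019)]{Diller19}
M.~Diller. 2019.
\emph{Realising Argumentation Using Answer Set Programming and Quantified Boolean Formulas}.
Dissertation, TU Wien.

\bibitem[Dung(1995)]{Dung95}
P.~M.~Dung. 1995.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence} 77, 321--358.

\bibitem[Egly et~al.(2010)]{EGW10}
U.~Egly, S.~A.~Gaggl and S.~Woltran. 2010.
Answer-set programming encodings for argumentation frameworks.
\emph{Argument \& Computation} 1(2), 147--177.

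\bibitem[Eiter et~al.(2007)]{EFFW07}
T.~Eiter, W.~Faber, M.~Fink and S.~Woltran. 2007.
Complexity results for answer set programming with bounded predicate arities and implications.
\emph{Annals of Mathematics and Artificial Intelligence} 51, 123--165.

\bibitem[Eiter and Gottlob(1995)]{EG95}
T.~Eiter and G.~Gottlob. 1995.
On the computational cost of disjunctive logic programming: Propositional case.
\emph{Annals of Mathematics and Artificial Intelligence} 15, 289--323.

\bibitem[Eiter and Polleres(2006)]{EP06}
T.~Eiter and A.~Polleres. 2006.
Towards automated integration of guess and check programs in answer set programming: A meta-interpreter and applications.
\emph{Theory and Practice of Logic Programming} 6. arXiv:cs/0501084.

\bibitem[Gelfond and Lifschitz(1991)]{GL91}
M.~Gelfond and V.~Lifschitz. 1991.
Classical negation in logic programs and disjunctive databases.
\emph{New Generation Computing} 9, 365--385.

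\bibitem[Heyninck et~al.(2024)]{HKL24}
J.~Heyninck, M.~Knorr and J.~Leite. 2024.
Abstract dialectical frameworks are Boolean networks (full version).
arXiv:2407.02055.

\bibitem[Lifschitz and Turner(1994)]{LT94}
V.~Lifschitz and H.~Turner. 1994.
Splitting a logic program.
In \emph{Proc.\ ICLP 1994}.

\bibitem[Sakama and Inoue(1994)]{SI94}
C.~Sakama and K.~Inoue. 1994.
An alternative approach to the semantics of disjunctive logic programs and deductive databases.
\emph{Journal of Automated Reasoning} 13, 145--172.

\bibitem[Strass and Wallner(2015)]{SW15}
H.~Strass and J.~P.~Wallner. 2015.
Analyzing the computational complexity of abstract dialectical frameworks via approximation fixpoint theory.
\emph{Artificial Intelligence} 226, 34--74.

\end{thebibliography}

\end{document}
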